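\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Set}{\mathcal}
\newcommand{\Tub}{T_{\mathrm{ub}}}
\newcommand{\Tlast}{T_{\mathrm{last}}}

\title{Bounds on Binary $k$-Limited-Access Schemes:\\ A Proof with One Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-limited-access scheme re-encodes a binary linear index code of length $T$ into $T_k$ transmissions, so that each client obtains its prescribed combination of messages from at most $k$ of them. For pairwise distinct combinations, Karmoose, Song, Cardone and Fragouli proved a lower bound on $T_k$ and two upper bounds, one for $T/2\le k<T$ and one for $k<T/2$. Their proof and its later improvement use a different construction in each range. We obtain both upper bounds, with their exact constants, from one construction. It has at most $k(2^{\lceil T/k\rceil}-2)+1$ rows and rests on one fact: if $2k+1$ binary vectors add up to zero, then every sum of some of them is a sum of at most $k$ of them. We also reprove the lower bound. The original theorem calls that bound sufficient as well as necessary; we show that the sufficiency claim is false.
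\end{abstract}

\section{Introduction}

Suppose that a server broadcasts to $n$ clients, each of which holds some messages and wants another. Index coding~\cite{baryossef} serves them with $T$ linear combinations of the messages, where $T$ may be far smaller than $n$. A client that sees all the coding coefficients, however, learns something about what the others hold and want~\cite{private}. To limit this leakage, Karmoose, Song, Cardone and Fragouli~\cite{source} introduced $k$-limited-access schemes, in which the server sends $T_k$ combinations and no client needs more than $k$ of them.

The main theorem of~\cite{source} bounds $T_k$, and nearly all of its proof concerns the upper bounds. For $k\ge T/2$, the proof appends an all-one row to the identity matrix and decodes according to Hamming weight. For $k<T/2$, it forms a Cartesian product of such designs and decodes by splitting, padding and reassembling. The simplest treatment we know~\cite{improved,journal} replaces the product by a block-diagonal matrix. That matrix does not attain the bound for $k\ge T/2$ in general, so two designs and two decoding arguments remain.

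One design is enough. For instance, let $T=6$ and $k=2$, and send the sum of all six original transmissions, together with the sums over the non-empty \emph{proper} subsets of $\{1,2,3\}$ and of $\{4,5,6\}$. A client that needs the sum over $\{1,2,4\}$ adds those over $\{1,2\}$ and $\{4\}$. A client that needs $\{1,2,3,4\}$ removes $\{5,6\}$ from the total. The same rule works for every $k<T$. Our contributions, all over the binary field, are:
\begin{enumerate}
\item {\it Proof:} we derive both upper bounds of~\cite{source} from one matrix and one decoding argument, using no outside result.
\item {\it Cost:} for $1\le k<T$ this matrix has at most $k(2^{\lceil T/k\rceil}-2)+1$ rows, so the later bound $k2^{\lceil T/k\rceil}$ of~\cite{improved,journal} follows too.
\item {\it Correction:} the lower bound appears in~\cite{source} as an ``if and only if'', although only necessity is proved there. We prove necessity and disprove sufficiency. Every other assertion of that theorem is proved here as stated.
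\end{enumerate}
The ingredients are known. The matrix combines the all-one row of~\cite{source} with the blocks of~\cite{improved}, and when $k$ divides $T$ it is an amalgamated direct sum in the sense of Graham and Sloane~\cite{grahamsloane}. What we add is the observation that it covers both ranges at once, with a direct verification.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:constr} contains the proof of the upper bounds. Section~\ref{sec:related} compares it with earlier work, and Section~\ref{sec:concl} closes. The lower bound and the counterexample are in the Appendix.

\section{Setup and Problem Formulation}
\label{sec:setup}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. Vectors are rows over $\mathbb{F}_2$, an empty sum is zero, and $\log$ has base $2$. We identify a vector of $\mathbb{F}_2^T$ with its support in $[T]$. Thus $[T]$ is the all-one vector, and the sum of disjoint sets is their union.

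\smallskip
\noindent\textbf{Index Coding.}
There are $m$ messages and $n\le m$ clients. Client $c_i$ holds the messages indexed by $\Set{S}_i\subset[m]$ and wants message $q_i\notin\Set{S}_i$. Each row of a coding matrix $\mathbf{A}\in\mathbb{F}_2^{T\times m}$ lists the coefficients of one transmission. To decode linearly, $c_i$ forms from these rows a vector $\mathbf{g}_i$ that equals $1$ at $q_i$ and vanishes outside $\Set{S}_i\cup\{q_i\}$, and then cancels the messages it holds.

\smallskip
\noindent\textbf{Problem Formulation.}
As in~\cite{source}, an \emph{instance} consists of $n$ distinct such vectors $\mathbf{g}_1,\dots,\mathbf{g}_n$ and a matrix $\mathbf{A}$ whose $T$ rows are a basis of their span. A \emph{$k$-limited-access scheme} is a matrix $\mathbf{P}\in\mathbb{F}_2^{T_k\times T}$ such that every $\mathbf{g}_i$ is a sum of at most $k$ rows of $\mathbf{A}_k=\mathbf{P}\mathbf{A}$.

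Write $\mathbf{g}_i=\mathbf{d}_i\mathbf{A}$. The vectors $\mathbf{d}_i\in\mathbb{F}_2^T$ are distinct and non-zero. Since the rows of $\mathbf{A}$ are independent, the requirement is that \emph{every $\mathbf{d}_i$ be a sum of at most $k$ rows of $\mathbf{P}$.}

\section{Main Results}
\label{sec:main}

The following is \cite[Theorem~III.1]{source}, with the sufficiency claim removed and the bound~\eqref{eq:new} added.

\begin{theorem}
\label{thm:main}
Consider an instance with $T\ge2$, and let $1\le k\le T$. Every $k$-limited-access scheme satisfies
\begin{equation}
\label{eq:lb}
T_k\ge T^\star=\min\Bigl\{N:\sum_{i=1}^{k}\binom{N}{i}\ge n\Bigr\}.
\end{equation}
If $k<T$, there is a scheme with
\begin{equation}
\label{eq:new}
T_k\le\min\bigl\{n,\;k(2^{\lceil T/k\rceil}-2)+1\bigr\}
\end{equation}
that also satisfies the following.
\begin{itemize}
\item For $\lceil T/2\rceil\le k<T$,
\begin{equation}
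\label{eq:ub1}
T_k\le\min\{n,T+1\}.
\end{equation}
\item For $1\le k<\lceil T/2\rceil$,
\begin{equation}
\label{eq:ub2}
T_k\le\min\{n,\Tub\}.
\end{equation}
\end{itemize}
Here, with $T_c=\lceil T/(2k-1)\rceil$ and $\Tlast=T-(2k-1)(T_c-1)$,
\begin{equation*}
\Tub=\begin{cases}
2^T & k=1,\\
2(2k+1)^{T_c-1} & k\ge2,\ \Tlast=1,\\
(\Tlast+2)(2k+1)^{T_c-1} & k\ge2,\ \Tlast\ge2,
\end{cases}
\end{equation*}
and $\Tub=2^{O(\frac{T}{k}\log k)}$ for $k\ge2$.
\end{theorem}

Condition~\eqref{eq:lb} does not guarantee that a scheme with $T_k$ rows exists. Neither does the condition $T_k\ge\max\{T,T^\star\}$, which replaces it in~\cite[Theorem~IV.1]{journal}. The next lemma shows this; it plays no part in the proof of the theorem.

\begin{lemma}
\label{lem:counter}
For $k=2$, there is an instance with $n=10$ and $T=T^\star=4$ that has no $k$-limited-access scheme with four rows.
\end{lemma}

For a numerical comparison, take $T=8$ and $k=2$. The product design of~\cite{source} has $\Tub=100$ rows, the block-diagonal design of~\cite{improved} has $30$, and the design below has $29$. When $T=2k$, the block-diagonal design has $3k$ rows, whereas the design below has the $2k+1$ that~\eqref{eq:ub1} requires.

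\section{Construction of $k$-Limited-Access Schemes}
\label{sec:constr}

The rows $\mathbf{d}_1,\dots,\mathbf{d}_n$ always form a scheme with $T_k=n$. It therefore remains to attain the second term of each minimum. Let $1\le k<T$ and $s=\lceil T/k\rceil\ge2$.

\smallskip
\noindent\textbf{Step 1: the matrix.}
Partition $[T]$ into $k$ non-empty blocks of size at most $s$. Call a set a \emph{piece} if it lies in one block and has fewer than $s$ elements. The rows of $\mathbf{P}$ are $[T]$ and the non-empty pieces.

\smallskip
\noindent\textbf{Step 2: decoding.}
Let $\Set{D}\subseteq[T]$. Cut every block into two pieces, each contained in $\Set{D}$ or disjoint from it: cut along $\Set{D}$ if the block meets both $\Set{D}$ and its complement, and otherwise cut off one element. These $2k$ pieces, some possibly empty, and $[T]$ form a list of $2k+1$ vectors with sum zero. Now $\Set{D}$ is the sum of the listed pieces that it contains, so it is also the sum of the rest of the list. One of these two sums has at most $k$ terms, and its non-zero terms are rows of $\mathbf{P}$.

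\smallskip
\noindent{\it Example.}
Let $T=6$ and $k=2$, with blocks $\{1,2,3\}$ and $\{4,5,6\}$. For $\Set{D}=\{1,2,3,4\}$ the two sums are
\begin{equation*}
\{1\}+\{2,3\}+\{4\}=\{5,6\}+[6].
\end{equation*}

\noindent\textbf{Step 3: counting.}
A block contains at most $2^s-2$ non-empty pieces, which gives~\eqref{eq:new}. If $k\ge\lceil T/2\rceil$, then $s=2$ and the non-empty pieces are the $T$ singletons, which gives~\eqref{eq:ub1}.

Bound~\eqref{eq:ub2} follows from~\eqref{eq:new} once we check that $k2^s\le\Tub$ for all $T\ge2k$. For $k=1$ the two sides are equal. For $k\ge2$, adding $2k-1$ to $T$ multiplies $k2^s$ by at most $4$ and $\Tub$ by $2k+1$. So we may assume $2k\le T\le4k-2$. Then $T_c=2$, $\Tlast=T-2k+1$ and $s\le4$, and the two sides are as follows.
\begin{equation*}
\begin{array}{c|c|c|c}
s & \Tlast & k2^s & \Tub\\ \hline
2 & 1 & 4k & 2(2k+1)\\
3 & \ge2 & 8k & \ge4(2k+1)\\
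4 & \ge k+2 & 16k & \ge(k+4)(2k+1)
\end{array}
\end{equation*}
The last row requires $k+2\le2k-1$, that is, $k\ge3$, and then $(k+4)(2k+1)-16k=(2k-1)(k-3)+1>0$.

Finally, for $2\le k\le T$ we have $\Tlast+2\le2k+1\le k^3$ and $T_c\le2T/k$. Hence $\Tub\le(2k+1)^{T_c}\le2^{6\frac{T}{k}\log k}$. \qed

\section{Related Work}
\label{sec:related}

The linear formulation of index coding used here comes from~\cite{baryossef}, and the leakage caused by the coding matrix was studied in~\cite{private}. The model of Section~\ref{sec:setup}, the bounds~\eqref{eq:lb}, \eqref{eq:ub1} and~\eqref{eq:ub2}, and the counting proof of~\eqref{eq:lb} are from~\cite{source}. So is the use of an all-one row to pass to the complement. For $s=2$ our matrix is the first construction of that paper.

The closest earlier treatment is~\cite{improved,journal}. It keeps that first construction for $k\ge T/2$, and for $k<T/2$ it takes all non-empty subsets of $k$ blocks. The latter family was studied earlier by Frein, L\'ev\^eque and Seb\H{o}~\cite{frein}, who trace the case of two blocks to Erd\H{o}s. Steps~1 and~2 replace both constructions and both decoding arguments. The comparison with $\Tub$ in Step~3 serves only to recover the weaker expression in~\cite{source}. The product design yields that expression directly, but a proof through the bound $k2^s$ of~\cite{improved,journal} needs the same comparison as ours.

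A matrix $\mathbf{P}$ that serves every vector of $\mathbb{F}_2^T$ is the transpose of a parity-check matrix of a code with covering radius at most $k$. Natarajan, Krishnan and Lalitha~\cite[Section~IV-B]{natarajan} applied this correspondence to index coding. When $k$ divides $T$, our code is the amalgamated direct sum~\cite{grahamsloane} of $k$ Hamming codes of length $2^s-1$. The idea of bounding the combined length of two representations by $2k+1$ underlies the normal codes of~\cite{grahamsloane}, and we took it from there. Step~2 exhibits the two representations, so none of that theory is needed. We do not claim a new covering code.

\section{Conclusion}
\label{sec:concl}

Both upper bounds of~\cite{source} follow from one binary matrix and one zero-sum relation among at most $2k+1$ of its rows. The two ranges of $k$ matter only when the rows are counted. The counting lower bound is necessary but not sufficient, so it does not determine the least $T_k$ for a given instance.

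\section*{Appendix}

\noindent\textbf{Proof of~\eqref{eq:lb}.}
Each $\mathbf{d}_i$ is the sum of a non-empty set of at most $k$ rows of $\mathbf{P}$, and distinct vectors need distinct sets. Hence $n\le\sum_{i=1}^{k}\binom{T_k}{i}$. \qed

\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:counter}.}
Let $\mathbf{d}_1,\dots,\mathbf{d}_{10}\in\mathbb{F}_2^4$ be the eight vectors with first entry $1$ and any two other non-zero vectors. They span $\mathbb{F}_2^4$, and $T^\star=4$ because $\binom41+\binom42=10$. To obtain an instance, let $m=15$ and let the columns of $\mathbf{A}$ be all the non-zero binary columns of length $4$. Client $c_i$ wants one message in the support of $\mathbf{g}_i=\mathbf{d}_i\mathbf{A}$ and holds the other messages in that support. All non-zero vectors in the row space of $\mathbf{A}$ have weight $8$, so $\mathbf{g}_i$ is in fact the only one with which $c_i$ can decode.

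Suppose that $\mathbf{p}_1,\dots,\mathbf{p}_4$ are the rows of a scheme with $k=2$. They span $\mathbb{F}_2^4$, so they are a basis, and the ten sums of one or two of them are exactly the $\mathbf{d}_i$. Put $\mathbf{p}=\mathbf{p}_1+\dots+\mathbf{p}_4$. The vectors $\mathbf{p}$ and $\mathbf{p}+\mathbf{p}_j$, $j\in[4]$, are sums of four or three basis vectors. They are therefore not among the $\mathbf{d}_i$, and so have first entry $0$. Then every $\mathbf{p}_j$ has first entry $0$, which is impossible for a basis. \qed

\end{document}
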